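# A short proof of the midpoint 2-approximation for interval data minmax regret problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kasperski and Zieliński proved that, in a combinatorial optimization problem with a linear objective and interval costs, a solution that is optimal for the midpoint costs has maximal regret at most twice the minimum. We prove this theorem by one chain of two inequalities, obtained by reflecting an arbitrary scenario in the midpoint. The proof needs no auxiliary lemma, no description of worst case scenarios and no duality.

*Keywords:* Minmax regret; Interval data; Midpoint scenario; Approximation algorithms

## 1. Introduction

When the costs in an optimization problem are known only to lie in given intervals, a solution can be judged by its *maximal regret*, the largest amount by which its cost may exceed the optimum [10]. Minimizing this quantity is NP-hard even for shortest paths and spanning trees [2]. Kasperski and Zieliński [8] showed that solving the problem once, with every cost at the midpoint of its interval, gives a 2-approximation. Lower bounds on approximability can be found in their recent paper [9].

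Several proofs of this guarantee are known. The original one [8] starts from an explicit description of the worst case scenario of a solution. It derives two estimates for the maximal regret in terms of sums over set differences, one of them through an argument by contradiction, and then combines them. Mastin, Jaillet and Chin [11] gave a primal-dual proof. They build a dual solution from two opposite extreme scenarios and use a further lemma to relate its value to the maximal regret of the midpoint solution. Chassein and Goerigk [3] obtained the factor 2 from a lower bound that also averages over two opposite extreme scenarios (see the account in [7]). Conde extended the theorem to compact feasible sets [5] and to scenario sets with a point of symmetry [6].

In this note, we show that a direct comparison suffices. We pair an *arbitrary* scenario with its mirror image and bound the regret of the midpoint solution in that scenario. The worst case scenario never has to be identified. This removes the set-difference estimates of [8], as well as the construction and evaluation of a lower bound in [3,11].

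The ingredients have precedents. Opposite scenarios are used in [3,11], and the role of symmetry was identified in [6]. Comparing total costs over a list of scenarios is the idea behind the known $k$-approximation for $k$ scenarios [1], and we apply it to a list of two. What is offered here is the reduction of the whole proof to this one step. We know Conde's papers only through accounts such as [4,9]. The comparison above therefore does not cover his proofs, and we cannot exclude that [6] contains a similar calculation.

## 2. Problem formulation

We keep the notation of [8]. Let $E$ be a finite set and let $\Phi\subseteq 2^E$ be a nonempty family of *feasible solutions*. Each $e\in E$ has a cost interval $[\underline c_e,\bar c_e]$. A *scenario* $S=(c_e^S)_{e\in E}$ selects one cost from each interval, and $\Gamma$ denotes the set of scenarios. For $X\in\Phi$ and $S\in\Gamma$, put

$$F(X,S)=\sum_{e\in X}c_e^S,\qquad F^*(S)=\min_{Y\in\Phi}F(Y,S). \tag{1}$$

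The *maximal regret* of $X$ is

$$Z(X)=\max_{S\in\Gamma}\bigl\{F(X,S)-F^*(S)\bigr\}, \tag{2}$$

and the problem to be approximated is

$$\text{ROB:}\quad \min_{X\in\Phi}Z(X).$$

As in [8], we suppose that a polynomial time algorithm $\mathtt{AOpt}(S)$ finds a solution attaining the minimum in (1) for any given $S$. This assumption is needed only for the running time.

## 3. The performance ratio of the midpoint algorithm

The algorithm of [8] is the following.

**Algorithm AM**

1. Form the midpoint scenario $C$, with $c_e^C=\frac12(\underline c_e+\bar c_e)$ for $e\in E$.
2. Return $M=\mathtt{AOpt}(C)$.

**Proposition 1.** *If $M\in\Phi$ minimizes $F(\cdot,C)$, then $Z(M)\leqslant 2Z(X)$ for every $X\in\Phi$.*

**Proof.** Take any $S\in\Gamma$. Its mirror image $S'=2C-S$ is also in $\Gamma$, because each interval is symmetric about its midpoint. The solution $M$ minimizes $F(\cdot,S)+F(\cdot,S')=2F(\cdot,C)$, so

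$$F(M,S)-F^*(S)\;\leqslant\;\bigl[F(X,S)-F^*(S)\bigr]+\bigl[F(X,S')-F(M,S')\bigr]\;\leqslant\;2Z(X). \tag{3}$$

The last step holds because $F(M,S')\geqslant F^*(S')$, so that each bracket is at most $Z(X)$ by (2). Now maximize over $S$. □

The main theorem of [8] follows.

**Theorem 1** (Kasperski and Zieliński [8]). *If $\mathtt{AOpt}$ runs in polynomial time, then Algorithm* AM *is a polynomial time algorithm for problem* ROB *with performance ratio at most* 2.

**Proof.** The algorithm computes $|E|$ midpoints and calls $\mathtt{AOpt}$ once. Apply Proposition 1 with $X$ optimal for ROB. □

The example from [8] shows that the constant cannot be lowered for this algorithm. Suppose that exactly one of three parallel arcs $e_1,e_2,e_3$ must be chosen, and that their cost intervals are $[1,1]$, $[0,2]$ and $[0,2]$. All midpoints equal 1, so the algorithm may return $M=\{e_2\}$, with $Z(M)=2$. On the other hand, $X=\{e_1\}$ has $Z(X)=1$. For $S=(1,2,0)$ and $S'=(1,0,2)$, both inequalities in (3) are equalities.

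We close by noting that the same proof gives two known strengthenings of Proposition 1. First, $X$ may be a probability distribution on $\Phi$, with $F(X,S)$ read as the expected cost in (2) and (3). Thus $Z(M)$ is at most twice the optimal *randomized* minmax regret, as in [7,11]. Second, the proof uses only that the cost is linear in the scenario and that $2C-S\in\Gamma$ whenever $S\in\Gamma$. It therefore applies to a linear objective over any nonempty compact feasible set in $\mathbb R^n$, with any compact scenario set that is symmetric about one of its points $C$ (compare [5,6]).

## References

[1] H. Aissi, C. Bazgan, D. Vanderpooten, Min-max and min-max regret versions of combinatorial optimization problems: a survey, Eur. J. Oper. Res. 197 (2009) 427–438.

[2] I. Averbakh, V. Lebedev, Interval data minmax regret network optimization problems, Discrete Appl. Math. 138 (2004) 289–301.

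[3] A. Chassein, M. Goerigk, A new bound for the midpoint solution in minmax regret optimization with an application to the robust shortest path problem, Eur. J. Oper. Res. 244 (2015) 739–747.

[4] A. Chassein, M. Goerigk, Min-max regret problems with ellipsoidal uncertainty sets, arXiv:1606.01180, 2016.

[5] E. Conde, A 2-approximation for minmax regret problems via a mid-point scenario optimal solution, Oper. Res. Lett. 38 (2010) 326–327.

[6] E. Conde, On a constant factor approximation for minmax regret problems using a symmetry point scenario, Eur. J. Oper. Res. 219 (2012) 452–457.

[7] H. Gilbert, O. Spanjaard, A double oracle approach to minmax regret optimization problems with interval data, Eur. J. Oper. Res. (2017), doi:10.1016/j.ejor.2017.04.058; arXiv:1602.01764.

[8] A. Kasperski, P. Zieliński, An approximation algorithm for interval data minmax regret combinatorial optimization problems, Inform. Process. Lett. 97 (2006) 177–180.

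[9] A. Kasperski, P. Zieliński, Inapproximability of minmax regret optimization problems with interval costs, arXiv:2612.24935, 2026.

[10] P. Kouvelis, G. Yu, Robust Discrete Optimization and its Applications, Kluwer Academic Publishers, Boston, 1997.

[11] A. Mastin, P. Jaillet, S. Chin, Randomized minmax regret for combinatorial optimization under uncertainty, arXiv:1401.7043, 2014.
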